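# BEST UNBIASED PREDICTION CHARACTERIZES GAUSSIAN AND LÉVY PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a Gaussian process, no unbiased predictor, linear or not, improves on kriging. We ask which other processes have this property at every sampling design. For ordinary kriging on an arbitrary index set, with a nonsingular covariance and a consistent least squares estimator of the mean, we give the complete list: the Gaussian processes and three explicit families built from a Lévy process. For universal kriging of a continuous field in two or more dimensions, the property forces all contrasts to be Gaussian, whether or not the trend can be estimated consistently. No moments beyond the second are assumed.

*Key Words and Phrases:* kriging, unbiased prediction, characterization, Gaussian processes, Lévy processes, completeness.

## 1. Introduction

Let

$$Z(t)=\sum_{j=1}^p\beta_jB_j(t)+\varepsilon_t,\qquad t\in D,$$

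where the functions $B_j$ are given, the vector $\beta$ is unknown, and $\varepsilon$ is a mean zero process with covariance $K$. The kriging predictor of $Z(s)$ from finitely many observations has the least mean squared error among linear unbiased predictors. Cox (2004) showed that the word "linear" can be dropped when $\varepsilon$ is Gaussian. His proof rests on the completeness and sufficiency of the generalized least squares estimator $\hat\beta$, and he asked where else the technique applies. We take up the converse question: if kriging is the best unbiased predictor for every design and every target, what can $\varepsilon$ be?

It need not be Gaussian. Let $L$ be a centered Poisson process of unit rate and put $Z(t)=\beta+2L(t)-L(1)$ for $0<t<1$. This process has the triangular covariance $1-2|s-t|$, and we shall see that kriging is best unbiased for it, in extrapolation as well as interpolation.

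Our main result, Theorem 3.1, lists all such examples when the mean is constant and $\hat\beta$ is consistent. The index set has no structure, so lattices, nugget effects and nonstationary covariances are included. For every process on the list, $\hat\beta$ is sufficient, and it is complete with respect to square integrable functions. In this setting, then, Cox's conclusion holds only when his argument does. Theorem 4.1 treats general trends and does not need consistency, so it covers, for instance, a Matérn field on a bounded planar region.

The classical results of this kind concern estimation from independent observations. Optimality of the sample mean, or of least squares, then characterizes the normal law (Kagan, Linnik and Rao, 1965; Kagan and Shalaevskii, 1969). Bondesson (1975) studied minimum variance estimation in location families by Fourier methods, and our use of exponential test functions follows that tradition.

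For dependent data, Ibarrola and Pérez-Palomares (2007) deduce normality from sufficiency of the best linear estimator, under a special covariance structure. With a known mean, linear regression on arbitrary linear combinations leads to spherical invariance (Vershik, 1964; Hardin, 1982), and further assumptions on conditional variances lead to normality (see Bryc, 1995). Lee, Lee, Oh and Kim (2026) obtain normality when the covariance vanishes nowhere and the simple kriging errors are independent of the data. We assume neither independence nor sufficiency, and nothing about conditional variances. The linearity of interpolation for Lévy processes is well known (Mansuy and Yor, 2005). Our question concerns exact optimality. Asymptotic optimality holds much more widely (Bevilacqua and Araya, 2026).

Section 2 turns optimality into a condition on characteristic functions. Section 3 contains the classification, and Section 4 the result for continuous fields.

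## 2. Mathematical Framework

The distribution of $\varepsilon$, including its scale, is fixed, and only $\beta\in\mathbb R^p$ varies, with $p\ge1$. We assume that $K$ is nonsingular on every finite set and that the components of $B=(B_1,\dots,B_p)^T$ are linearly independent. A *design* is a finite set $S$ such that the vectors $B(t)$, $t\in S$, span $\mathbb R^p$.

Put $X=(Z(t):t\in S)$ and $Y=Z(s)$, where $s\notin S$, and let $\hat Y$ be the kriging predictor. We say that *kriging is best unbiased* if, for all $S$, $s$ and $\beta$, it minimizes $E_\beta(Y-\tilde Y)^2$ among the functions $\tilde Y$ of $X$ that have the same mean as $Y$ at every parameter value. Expanding the square shows, as usual, that this is equivalent to

$$E_\beta[(Y-\hat Y)h(X)]=0 \tag{2.1}$$

for every unbiased estimator of zero $h(X)$ with $E_\beta h^2<\infty$.

We work in $L_2$ and write $\langle x,y\rangle=E[xy]$, without conjugation. Let $V$ be the linear span of the $\varepsilon_t$, and $V_S$ the span of those with $t\in S$. Each $v\in V$ has a unique expansion $\sum v_t\varepsilon_t$, and we set $b(v)=\sum v_tB(t)$. A *contrast* is an element of $V$ with $b(v)=0$. Let $C_S$ be the space of contrasts in $V_S$, let $\mathcal C$ be the closure of the space of all contrasts, and let $P$ be the orthogonal projection onto $\mathcal C$. A complex variable is said to belong to one of these spaces if its real and imaginary parts do.

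The kriging error $r_{s,S}=Y-\hat Y$ is the contrast in $V_{S\cup\{s\}}$ that has coefficient 1 at $s$ and is orthogonal to $C_S$. The errors $r_{s,S}$, $s\notin S$, form a basis of the space $N_S$ of contrasts orthogonal to $C_S$. We write $g_S=\hat\beta-\beta$ for the error of generalized least squares. Its components are also orthogonal to $C_S$.

Let $\varphi(v)=Ee^{iv}$. If $v,v'\in V_S$ and $b(v)=b(v')$, then

$$h(X)=\varphi(v')\exp\Big[i\sum v_tZ(t)\Big]-\varphi(v)\exp\Big[i\sum v'_tZ(t)\Big]$$

is a bounded unbiased estimator of zero. Apply (2.1) at $\beta=0$ to its real and imaginary parts, for every $s\notin S$. We find that if kriging is best unbiased, then

$$\varphi(v')Pe^{iv}-\varphi(v)Pe^{iv'}\in C_S\quad\text{whenever } v,v'\in V_S,\ b(v)=b(v'). \tag{2.2}$$

Where $\varphi(v)\neq0$, put $\Gamma(v)=iPe^{iv}/\varphi(v)$. For $y\in\mathcal C$, the derivative of $\log\varphi$ at $v$ in the direction $y$ is $\langle\Gamma(v),y\rangle$. The map $\Gamma$ is continuous in $L_2$, with $\Gamma(0)=0$ and $\Gamma(xv)=-xPv+o(x)$ as $x\to0$. Away from the zeros of $\varphi$, (2.2) reads

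$$\Gamma(v)-\Gamma(v')\in C_S\quad\text{whenever } v,v'\in V_S,\ b(v)=b(v'). \tag{2.3}$$

## 3. Best Unbiased Prediction on an Arbitrary Index Set

In this section $p=1$ and $B\equiv1$. (A single basis function without zeros reduces to this case on dividing $Z$ by it.) Then $g_S$ is the point of the affine hull of $\{\varepsilon_t:t\in S\}$ nearest the origin. We assume that $\hat\beta$ is consistent, in the sense that

$$\inf_S\|g_S\|=0. \tag{3.1}$$

Consequently $D$ is infinite. Also $V\subset\mathcal C$, since $v$ is a limit of the contrasts $v-b(v)g_S$.

**Theorem 3.1.** *Under (3.1), kriging is best unbiased if and only if $\varepsilon$ is Gaussian or has the finite dimensional distributions of one of the following processes. Here $L$ is a Lévy process with $EL(1)=0$ and $EL(1)^2=1$, and $0<\ell<\infty$.*

*(a) $L(\tau(t))$, where $\tau:D\to(0,\infty)$.*

*(b) $L(\tau(t))-\theta L(\ell)$, where $\theta\in\mathbb R$ and $\tau:D\to[0,\ell]$.*

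*(c) $L(\tau(t))$ on $D_0$ and $2L(\tau(t))-L(\ell)$ on $D_1=D\setminus D_0$, where $L$ is symmetric, $\tau:D\to[0,\ell]$, and $\tau(s)\le\tau(t)$ for all $s\in D_0$, $t\in D_1$.*

*Proof.* **Step 1: a factorization.** Suppose (2.2) holds. Let $J_S$ be the largest open interval about 0 on which $\varphi(ug_S)\ne0$. We drop the braces in subscripts, writing $J_t$, $g_{st}$ and so on.

For $y\in C_S$, take $v=ug_S+y$ and $v'=ug_S$ in (2.2), and form the inner product with $g_S\in\mathcal C$. The result says that $\varphi(ug_S+y)/\varphi(ug_S)$ has zero derivative in $u$. Hence

$$\varphi(ug_S+y)=\varphi(ug_S)\varphi(y),\qquad y\in C_S,\ u\in J_S. \tag{3.2}$$

Let $S'\subset S$ and $n=g_{S'}-g_S\in C_S$. By continuity, (3.2) holds at a finite endpoint of $J_S$, and taking $y=un$ there shows that $J_{S'}\subset J_S$. Applying (3.2) to both designs then gives

$$\varphi(un+y)=\varphi(un)\varphi(y),\qquad y\in C_{S'},\ u\in J_{S'}. \tag{3.3}$$

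We also obtain a *uniqueness principle*: if $J_t=\mathbb R$ for all $t$, then $K$ and the univariate laws of the $g_S$ determine the law of $\varepsilon$. Indeed, given $v\in V_S$, subtract a multiple of $g_S$ to get an element $v'$ supported on a proper subset of $S$. By (3.2),

$$\varphi(v)=\varphi(v')\,\varphi(b(v)g_S)/\varphi(b(v')g_S),$$

and we conclude by induction on the size of $S$.

**Step 2: sufficiency.** The Gaussian case is Theorem 3.1 of Cox (2004). In the other cases let $Ee^{ixL(1)}=e^{\Psi(x)}$. Each $v\in V$ equals $\int f_v\,dL$ for a step function $f_v$, and

$$\varphi(v)=\exp\int\Psi(f_v),\qquad \langle\Gamma(v),y\rangle=\int\Psi'(f_v)f_y .$$

Order $S=\{t_1,\dots,t_n\}$ by increasing $\tau$, with the sites of $D_0$ first in (c). Put $a_j=\sum_{i\ge j}v_{t_i}$, with $a_{n+1}=0$. The points $\tau(t_j)$ cut the time interval into $n+1$ pieces, some possibly empty, and $f_v$ takes the following values $c_1,\dots,c_{n+1}$ on them.

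- In (a) and (b), $c_j=a_j-\theta b(v)$, with $\theta=0$ in (a). Thus $c_1$ and $c_{n+1}$ depend only on $b(v)$. The contrasts yield exactly the sequences with $c_1=c_{n+1}=0$.
- In (c), a design inside $D_0$ is covered by (a). Otherwise let $t_m$ be the first site in $D_1$. Then $c_j=a_j$ for $j\le m$, and $c_j=2a_j-a_m$ for $j\ge m$. Thus $c_1=b(v)$ and $c_{n+1}=-c_m$. The contrasts yield exactly the sequences with $c_1=0$ and $c_{n+1}=-c_m$.

Since $\Psi'$ is odd in (c), in every case $b(v)=b(v')$ implies that $\Psi'(f_v)-\Psi'(f_{v'})=f_w$ for some complex $w\in C_S$. This proves (2.3), and hence (2.2), because $\varphi$ has no zeros.

It remains to pass from exponential test functions to general ones. By (3.2), $g=g_S$ is independent of $C_S$, so $\hat\beta$ is sufficient. For $r=r_{s,S}$ and $y\in C_S$, (2.2) gives $E[re^{i(ug+y)}]=E[re^{iug}]\varphi(y)$. By Fourier uniqueness, $E[r\mid X]=E[r\mid g]$.

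Let $h$ be as in (2.1). Then $E[h\mid\hat\beta]$ is an unbiased estimator of zero that is square integrable at $\beta$. Since $g$ is infinitely divisible, it vanishes almost surely under $\beta$, by Lemma 3.3 below. Therefore $E_\beta[rh]=E_\beta\{E[r\mid g]\,E[h\mid\hat\beta]\}=0$.

**Step 3: pairs of sites.** From now on kriging is best unbiased. By (2.3),

$$\Gamma(u\varepsilon_t)-\Gamma(u\varepsilon_s)=\omega(u)(\varepsilon_t-\varepsilon_s),\qquad u\in J_s\cap J_t. \tag{3.4}$$

Summing around a triangle and using linear independence shows that $\omega(u)$ does not depend on the pair. So $\omega$ is a continuous function on $\bigcup_{s\ne t}(J_s\cap J_t)$.

For a given pair write $\Delta=\Delta_{st}=\varepsilon_t-\varepsilon_s$, $\gamma=\gamma_{st}=\|\Delta\|^2$ and $g_{st}=(1-a)\varepsilon_s+a\varepsilon_t$. Taking $v'=0$ in (2.3) gives $\Gamma(x\Delta)=k(x)\Delta$, where $k(x)=k_{st}(x)=-x+o(x)$. Since $\varepsilon_s=g_{st}-a\Delta$ and $\varepsilon_t=g_{st}+(1-a)\Delta$, (3.2) yields

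$$\langle\Gamma(u\varepsilon_s),\Delta\rangle=\gamma k(-au),\qquad \langle\Gamma(u\varepsilon_t),\Delta\rangle=\gamma k((1-a)u), \tag{3.5}$$

for $u\in J_s$ and $u\in J_t$ respectively. Hence, on $J_s\cap J_t$,

$$\omega(u)=k((1-a)u)-k(-au). \tag{3.6}$$

Two observations will be used. First, suppose that $F(x)\to F(0)=0$ as $x\to0$, and that $F((1-a)u)=F(-au)$ near 0. If $a\ne1/2$, iteration shows that $F=0$ near 0.

Second, suppose that for some $\Psi\in C^1(\mathbb R)$ with $\Psi(0)=0$,

$$\Gamma(u\varepsilon_t)=\Psi'(u)\varepsilon_t,\qquad t\in D,\ u\in J_t. \tag{3.7}$$

Then $\varphi(u\varepsilon_t)=\exp[K(t,t)\Psi(u)]$ on $J_t$, which forces $J_t=\mathbb R$. For $t\in S$, (2.3) gives $\langle\Gamma(ug_S),g_S\rangle=\langle\Gamma(u\varepsilon_t),g_S\rangle=\Psi'(u)\|g_S\|^2$. Therefore

$$\varphi(ug_S)=\exp\big[\|g_S\|^2\Psi(u)\big],\qquad u\in\mathbb R. \tag{3.8}$$

**Step 4: the Gaussian case.** Suppose $\omega(u)=-u$ near 0. By (3.6), $F(x)=k(x)+x$ satisfies $F((1-a)u)=F(-au)$. If $a\ne1/2$, then $\varphi(x\Delta)=e^{-\gamma x^2/2}$ near 0. The moments of $\Delta$ are then normal, and so is $\Delta$. If $a=1/2$, then $F$ is even, so $|\varphi(x\Delta)|^2=e^{-\gamma x^2}$ near 0. The symmetrization of $\Delta$ is normal, and so is $\Delta$, by Cramér's theorem that independent summands of a normal variable are normal.

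Thus $k(x)=-x$ for all $x$ and all pairs. By (3.5), for $u\in J_s$ the element $\Gamma(u\varepsilon_s)+u\varepsilon_s$ of $\mathcal C$ is orthogonal to every $\Delta_{st}$, so it is zero. This is (3.7) with $\Psi(u)=-u^2/2$. The Gaussian process with covariance $K$ also satisfies (2.2) and (3.8), so $\varepsilon$ is Gaussian by the uniqueness principle.

**Step 5: the remaining cases.** Otherwise Lemma 3.2 below applies, and we treat its two alternatives.

In alternative (i) there are sites of arbitrarily small variance. Since $|\varphi(v)-1|\le\|v\|^2/2$, the function $\omega$ is defined on all of $\mathbb R$. Letting $\|\varepsilon_s\|\to0$ in (3.4) gives (3.7) with $\Psi'=\omega$. Now $e^{c\Psi}$ is a characteristic function for arbitrarily small $c>0$, and hence, by taking powers and limits, for every $c>0$. So $\Psi$ is the exponent of a Lévy process $L$. It has the required mean and variance, because $L(K(t,t))$ has the law of $\varepsilon_t$.

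If $K$ is of type (c), two sites of $D_1$ have $a=1/2$, so $\omega$ is odd by (3.6) and $L$ is symmetric. In the model (a) or (c) driven by $L$, each $g_S$ is either $L(\tau(t_1))$ or $L(\tau(t_1))-[L(\ell)-L(\tau(t_n))]$, the latter only in (c). So the model satisfies (3.8), and Step 2 and the uniqueness principle identify it with $\varepsilon$.

In alternative (ii), order the sites by $\tau$. Here $g_S=(1-\theta)\varepsilon_s+\theta\varepsilon_t$, where $s$ and $t$ are the first and last sites of $S$. The variances are bounded, so there is a largest open interval $J$ about 0 contained in every $J_t$. Put $I=(1-\theta)J$. By (3.2), $\varphi(x\Delta_{st})\neq0$ for $x\in I$ and $s<t$.

For $r<s<t$, (3.3) gives

$$\varphi(x'\Delta_{rs}+x\Delta_{st})=\varphi(x'\Delta_{rs})\varphi(x\Delta_{st}),\qquad x',x\in I.$$

Pair the identity $\Gamma(x\Delta_{rt})=k_{rt}(x)\Delta_{rt}$ with the orthogonal vectors $\Delta_{rs}$ and $\Delta_{st}$. This shows that $k_{rs}=k_{rt}=k_{st}$ on $I$. Hence there is one function $\Psi$ with $\varphi(x\Delta_{st})=\exp[\gamma_{st}\Psi(x)]$ for all $s<t$ and $x\in I$.

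For $s'\le s\le t\le t'$ and $u\in J$, two applications of (3.2) give

$$\varphi(ug_{st})=\varphi(ug_{s't'})\,\varphi((1-\theta)u\Delta_{s's})\,\varphi(-\theta u\Delta_{tt'}).$$

Note that $-\theta u\in I$, since $\theta\le1/2$. Let $\tau(s')\to0$ and $\tau(t')\to\ell$. Then $g_{s't'}\to0$, and

$$\varphi(ug_{st})=\exp\big[\tau(s)\Psi((1-\theta)u)+(\ell-\tau(t))\Psi(-\theta u)\big],\qquad u\in J. \tag{3.9}$$

As $\tau(D)$ is infinite and bounded, $\gamma_{st}$ takes arbitrarily small positive values. If $J$ were bounded, some increment would have $|\varphi(x\Delta)|\ge1/2$ on $I$, so $\operatorname{Re}\Psi$ would be bounded on $I$. By (3.9) with $s=t$, the functions $|\varphi(u\varepsilon_t)|$ would have a common positive lower bound on $J$. They also have a common Lipschitz constant, and this contradicts the maximality of $J$.

So $J=\mathbb R$, and $\Psi$ is a Lévy exponent as before. By (3.9), each $g_S$ has the same law as in model (b). Step 2 and the uniqueness principle finish the proof. ∎

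**Lemma 3.2.** *Suppose kriging is best unbiased, (3.1) holds, and $\omega(u)+u$ does not vanish identically on any neighborhood of 0. Then one of the following holds.*

*(i) $\inf_tK(t,t)=0$, and $K$ is the covariance of (a), or of (c) with at least two sites in $D_1$.*

*(ii) $K$ is the covariance of (b), with $0\ne\theta\le1/2$, $\inf\tau=0$ and $\sup\tau=\ell$.*

*Proof.* By (3.6), no pair has $k(x)=-x$ near 0. Let $S=\{r,s,t\}$ and consider the triangle with vertices $\varepsilon_r,\varepsilon_s,\varepsilon_t$. The point $g_S$ lies in its plane, and $g_{st}$ is the foot of the perpendicular from $g_S$ to the line through $\varepsilon_s$ and $\varepsilon_t$.

We argue as for the Darmois–Skitovich theorem. If this line misses $g_S$, then $n=g_{st}-g_S$ and $\Delta_{st}$ form an orthogonal basis of $C_S$. By (3.3), the Hessian of $\log\varphi$ on $C_S$ is diagonal in this basis near 0, and at the points $x\Delta_{st}$ its eigenvalue in the direction $n$ is $-1$. Suppose a second side, not perpendicular to the first, also lies on a line missing $g_S$. That side is then an eigenvector too, so the Hessian is scalar. This gives $k_{st}'=-1$ near 0, which is excluded.

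Therefore the sides whose lines miss $g_S$ are mutually perpendicular. Either $g_S$ is a vertex, or

(R) the triangle has a right angle and $g_S$ lies on the line of its hypotenuse.

Suppose $g_S=\varepsilon_r$. Both $\varepsilon_r$ and, by (3.2), $\Gamma(u\varepsilon_r)$ are orthogonal to $\Delta_{st}$. For the pair $s,t$, equations (3.4) and (3.5) then give

$$k(-au)=-a\,\omega(u),\qquad k((1-a)u)=(1-a)\,\omega(u).$$

The first observation of Step 3, with $F(x)=1+k(x)/x$, shows that $a\in\{0,1/2,1\}$. If $a$ is 0 or 1, we are in case (R). The only other possibility is thus

(I) $g_S=\varepsilon_r$ and $K(r,r)<K(s,s)=K(t,t)$.

To each pair attach the number $\eta=|1-2a|=|K(t,t)-K(s,s)|/\gamma_{st}$. In (R), the feet of $g_S$ divide the legs in the ratio in which $g_S$ divides the hypotenuse, so the three sides have the same $\eta$. In (I), the values are $1,1,0$.

On any set of sites whose triangles all have right angles, $\gamma$ is a metric in which every three points embed isometrically in $\mathbb R$. By a theorem of Menger (see Blumenthal, 1953), such a space embeds in $\mathbb R$ unless it consists of four points with $\gamma_{12}=\gamma_{34}$, $\gamma_{23}=\gamma_{14}$ and $\gamma_{13}=\gamma_{24}=\gamma_{12}+\gamma_{23}$. The exception would give $\|\varepsilon_1-\varepsilon_2+\varepsilon_3-\varepsilon_4\|=0$, contrary to nonsingularity.

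Suppose first that every triple is of type (R). Then $\gamma_{st}=|\tau(s)-\tau(t)|$ for some $\tau$, and $\eta$ is constant. After reflecting $\tau$ if necessary, $K(t,t)=\eta\tau(t)+c$. With $\theta=(1-\eta)/2$, this gives

$$K(s,t)=\min\{\tau(s),\tau(t)\}-\theta\tau(s)-\theta\tau(t)+c.$$

If $s$ and $t$ are the first and last sites of $S$, then $(1-\theta)\varepsilon_s+\theta\varepsilon_t$ has the same covariance with every observation. It therefore equals $g_S$, and

$$\|g_S\|^2=(1-\theta)^2\tau(s)-\theta^2\tau(t)+c.$$

Hence $\tau$ is bounded below, and we normalize it by $\inf\tau=0$. If $\theta=0$, then (3.1) gives $c=0$, which is (i) with type (a). If $\theta\ne0$, then $\ell=\sup\tau$ is finite and (3.1) gives $c=\theta^2\ell$, which is (ii).

Suppose next that some triple is of type (I). Passing from triangle to triangle shows that $\eta\in\{0,1\}$ for every pair. If two sites have equal variances, any third site has the same variance (type (R)) or a smaller one (type (I)). So there is a largest variance $\ell$, attained on a set $D_1$ of at least two sites, and the variances on the nonempty set $D_0=D\setminus D_1$ are distinct.

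For $r\in D_0$ put $\tau(r)=K(r,r)$. Every pair containing $r$ has $\eta=1$, which means that $K(r,t)=\min\{K(r,r),K(t,t)\}$. If $S$ meets $D_0$, then $g_S$ is the $\varepsilon_t$ of least variance in $S$, so (3.1) gives $\inf K(t,t)=0$.

All triples in $D_1$ are of type (R), so we may write $\gamma_{st}=4|\tau(s)-\tau(t)|$ there. That is, $K(s,t)=\ell-2|\tau(s)-\tau(t)|$. For $r\in D_0$ and $s,t\in D_1$,

$$\ell-|\tau(s)-\tau(t)|=\|g_{st}\|^2\ge\|g_{rst}\|^2=\tau(r).$$

Translate $\tau$ on $D_1$ so that its supremum is $\ell$. Its values then lie in $[\tau(r),\ell]$ for every $r\in D_0$, and $K$ is the covariance of (c). ∎

**Lemma 3.3.** *Let $T$ be infinitely divisible, and let $q$ be a Borel function such that $q(x+T)$ is integrable with mean zero for every real $x$. If $Eq(\beta+T)^2<\infty$, then $q(\beta+T)=0$ almost surely.*

*Proof.* We use Theorem 1.1 of Last and Penrose (2011). If $\Pi$ is a Poisson process with $\sigma$-finite intensity $\nu$, $F(\Pi)$ is square integrable, and $\nabla_xF(\Pi)=F(\Pi+\delta_x)-F(\Pi)$, then

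$$EF^2=(EF)^2+\sum_{n\ge1}\frac1{n!}\int\big(E\nabla_{x_1}\cdots\nabla_{x_n}F\big)^2\,d\nu^n. \tag{3.10}$$

By the Lévy–Itô decomposition we may take $T=N+M(\Pi)$, where $N$ is centered normal and independent of $\Pi$, and $M(\Pi+\delta_x)=M(\Pi)+x$. Let $q_1(y)=Eq(y+M)$. For $F=q(y+M)$, each expectation on the right of (3.10) is a signed sum of values $q_1(y+\sum_{j\in A}x_j)$.

If $N=0$, then $q_1\equiv0$, and we take $y=\beta$. Otherwise $q_1=0$ almost everywhere, by completeness of the normal location family. By Fubini's theorem, for almost every $y$ the variable $F$ is square integrable and the right side of (3.10) vanishes. Integrating over $y=\beta+N$ gives the result. ∎

For stationary covariances on the whole space there are no exceptions.

**Corollary 3.4.** *Let $D$ be $\mathbb Z^d$ or $\mathbb R^d$, $d\ge1$, and let $K(s,t)$ be a function of $s-t$, not necessarily continuous, that tends to zero at infinity. Then ordinary kriging is best unbiased if and only if $Z$ is Gaussian.*

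*Proof.* Averaging over widely separated sites gives (3.1). Alternative (i) of Lemma 3.2 is impossible because the variance is constant. In alternative (ii), $\tau$ is one-to-one, and translation by $h\ne0$ induces an isometry of the bounded set $\tau(D)$ onto itself. This isometry is the identity or a reflection, so $\tau(t+2h)=\tau(t)$, a contradiction. Only the Gaussian case remains. ∎

## 4. A Result for Continuous Random Fields

We now allow any $p$ and drop (3.1). Let $D$ be an infinite metric space in which the complement of every finite set is connected, such as a connected open set in $\mathbb R^d$, $d\ge2$. Assume that $B$ and $K$ are continuous.

The vector $U=g_S-Pg_S$ does not depend on $S$. It is the limiting error of $\hat\beta$ as the design grows, and $\varepsilon_t=P\varepsilon_t+B(t)^TU$.

**Theorem 4.1.** *If kriging is best unbiased, then the contrasts are jointly Gaussian. If the characteristic function of $U$ has no zeros, then kriging is best unbiased if and only if $(P\varepsilon_t)$ is a Gaussian process independent of $U$. In particular, when $U=0$, kriging is best unbiased if and only if $Z$ is Gaussian.*

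*Proof.* Suppose kriging is best unbiased, and let $\alpha$ be the function in Lemma 4.2 below. Fix $u\ne0$ in $\mathbb R^p$, and consider $v,v'\in V$ with $b(v)=b(v')=u$ and $\varphi(v)\varphi(v')\ne0$. If their supports are disjoint, Lemma 4.3 below gives

$$\Gamma(v)-\Gamma(v')=\alpha(v)v-\alpha(v')v'.$$

The left side is a contrast, so applying $b$ shows that $\alpha(v)=\alpha(v')$.

If the supports overlap, move the sites of a design carrying $v$ slightly, and adjust the coefficients to restore $b=u$. This gives an element close to $v$ whose support is disjoint from both. Comparing with it, we conclude that $\alpha$ has a constant value $\alpha_u$ on all such elements, and that $\Gamma(v)-\Gamma(v')=\alpha_u(v-v')$.

Integrating along the line $v+xy$, for a contrast $y$, shows that $\varphi$ has no zero on that line and that

$$\varphi(v+y)=\varphi(v)\exp\big[\langle\Gamma(v),y\rangle+\alpha_u\|y\|^2/2\big]. \tag{4.1}$$

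Replace $v$ by $\delta v$ and let $\delta\to0$. Then $\Gamma(\delta v)\to0$ and $\alpha(\delta v)\to-1$, so $\varphi(y)=e^{-\|y\|^2/2}$. This proves the first assertion.

Now suppose that $\varphi(u^TU)\ne0$ for all $u$. By continuity, (4.1) holds for $v=u^TU$ and $y\in\mathcal C$. An orthonormal sequence $y_n$ in $\mathcal C$ consists of independent normal variables, so $e^{ixy_n}\to e^{-x^2/2}$ weakly in $L_2$. Taking $y=xy_n$ gives $\alpha_u=-1$. With $z_u=-\Gamma(u^TU)$, Fourier uniqueness now turns (4.1) into

$$\Phi(u):=E\big[e^{iu^TU}\mid\mathcal C\big]=\chi(u)e^{iz_u},\qquad \chi(u)=\varphi(u^TU)e^{\langle z_u,z_u\rangle/2}\ne0.$$

Since $|\Phi(u)|\le1$, the centered Gaussian variable $\operatorname{Im}z_u$ vanishes, and $|\Phi(u)|$ is nonrandom. Since $PU=0$, we have $z_u=o(|u|)$. The first order expansion of $\Phi$ at 0 therefore gives $E[U\mid\mathcal C]=0$, and the second order expansion of $|\Phi|^2$ shows that $E[UU^T\mid\mathcal C]$ is nonrandom. Hence $|\Phi(u)-\Phi(u')|\le c|u-u'|$ almost surely, for a constant $c$.

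If $z_u\ne z_{u'}$, however, their difference is a nondegenerate normal variable, and the essential supremum of $|\Phi(u)-\Phi(u')|$ is $|\chi(u)|+|\chi(u')|$. So $z_u$ is locally constant, and hence zero. Thus $U$ is independent of $\mathcal C$.

Conversely, let $(P\varepsilon_t)$ be Gaussian and independent of $U$, and let $r=r_{s,S}$. As $r\perp C_S$, there is a vector $\lambda$ with $\langle r,\varepsilon_t\rangle=B(t)^T\lambda$ for $t\in S$. Weighting the probability measure by $\exp(xr-x^2\|r\|^2/2)$ therefore has the same effect on $X$ as replacing $\beta$ by $\beta+x\lambda$. For an unbiased estimator of zero $h$, it follows that $E_\beta[he^{xr}]$ converges absolutely and vanishes for all real $x$. Differentiating at 0 gives (2.1). ∎

In the two lemmas, kriging is assumed to be best unbiased. The Hessian of $\log\varphi$ is

$$H_v(y,z)=-\frac{E[yze^{iv}]}{\varphi(v)}+\frac{E[ye^{iv}]\,E[ze^{iv}]}{\varphi(v)^2}.$$

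**Lemma 4.2.** *For each $v\in V$ with $\varphi(v)\ne0$ there is a number $\alpha(v)$ such that $H_v(y,z)=\alpha(v)\langle y,z\rangle$ whenever $S$ is a design, $v\in V_S$ and $y,z\in N_S$. Moreover, for each design $S$, the squares of the normalized errors $\hat r_s=r_{s,S}/\|r_{s,S}\|$, $s\notin S$, are uniformly integrable.*

*Proof.* Let $M$ be a symmetric bilinear map on $N_S$ such that $M(y,\hat r_s)=0$ whenever $y\perp\hat r_s$. Then $M(y,\hat r_s)=\alpha_s\langle y,\hat r_s\rangle$ for all $y\in N_S$, and symmetry gives $\alpha_s=\alpha_{s'}$ when $\langle\hat r_s,\hat r_{s'}\rangle\ne0$. Since $\hat r_s$ is continuous in $s$ and $D\setminus S$ is connected, $\alpha_s$ is constant. So $M$ is a multiple of the inner product.

If $y\in N_S$ and $y\perp\hat r_s$, then $y\perp C_{S\cup\{s\}}$. By (2.3), $\langle\Gamma(v+x\hat r_s),y\rangle$ is constant near $x=0$, so $M=H_v$ qualifies. The multiple does not depend on $S$, because $N_S\cap N_{S'}\ne\{0\}$.

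For the same $y$, (2.2) with $v'=0$ gives $E[y\mid C_{S\cup\{s\}}]=0$, so $M(y,z)=E[yz\mid C_S]$ also qualifies. Thus, for every design $S$,

$$E[y^2\mid C_S]\ \text{ is the same for all unit vectors } y\in N_S. \tag{4.2}$$

We turn (4.2) into a tail bound by conditioning in both directions, an idea used in Bryc (1995). Fix distinct $s_1,s_2\notin S$. Let $y_1,y_2$ be an orthonormal basis of the plane spanned by $\hat r_{s_1}$ and $\hat r_{s_2}$. Put $W=y_1^2+y_2^2$ and $\rho=\|\hat r_{s_1}+\hat r_{s_2}\|/2\in(0,1)$.

Given $x=\hat r_s$, one of the numbers $\langle x,\hat r_{s_j}\rangle$ is at most $\rho$. By connectedness, some $x'=\hat r_{s'}$ has $\langle x,x'\rangle=\rho$. The fixed plane contains a unit vector $y\perp x$, and $y^2\le W$. Apply (4.2) to the design $S\cup\{s\}$, and then exchange $x$ and $x'$. This gives

$$E[(x'-\rho x)^2\mid x]\le E[W\mid x],\qquad E[(x-\rho x')^2\mid x']\le E[W\mid x'].$$

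Let $A=\{|x|>m\}$ and $A'=\{|x'|>\rho m/2\}$. On $A\setminus A'$ we have $|x'-\rho x|\ge\rho|x|/2$. On $A\cap A'$ we use $(1-\rho^2)x=(x-\rho x')+\rho(x'-\rho x)$. Together these give

$$E[x^2;A]\le c_\rho\big(E[W;A]+E[W;A']\big).$$

Both events have probability at most $4/(\rho m)^2$, so the right side tends to zero as $m\to\infty$, uniformly in $s$. ∎

**Lemma 4.3.** *Let $v,v'\in V$ satisfy $b(v)=b(v')$ and $\varphi(v)\varphi(v')\ne0$. If $v'_t=0$, then the coefficient of $\varepsilon_t$ in $\Gamma(v)-\Gamma(v')$ is $\alpha(v)v_t$.*

*Proof.* As $D$ has no isolated points, there is a design $R$ not containing $t$ such that $v,v'\in V_S$, where $S=R\cup\{t\}$. Put $q_s=r_{s,R}$, and move the site $t$ to $s$ by setting

$$v(s)=v+v_t(q_s-q_t)\in V_{R\cup\{s\}}.$$

For $s$ near $t$, (2.3) gives $\Gamma(v(s))-\Gamma(v')\in w(s)q_s+C_R$. Here $w(s)=\langle\Gamma(v(s))-\Gamma(v'),q_s\rangle/\|q_s\|^2$ is continuous, and $w(t)$ is the coefficient sought.

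For $s\ne t$, the error $r=r_{s,S}$ is the component of $q_s$ orthogonal to $q_t$. So $\langle r,q_s\rangle=\|r\|^2$, and $\|r\|\to0$ as $s\to t$. Also $v(s)-v_tr\in V_S$, so $\Gamma(v(s)-v_tr)-\Gamma(v')$ is orthogonal to $r$ by (2.3). Consequently

$$w(s)=\frac{\langle\Gamma(v(s))-\Gamma(v(s)-v_tr),\,r\rangle}{\|r\|^2}=\int_0^{v_t}H_{v(s)-xr}(\hat r_s,\hat r_s)\,dx.$$

As $s\to t$, $v(s)-xr\to v$ in $L_2$, uniformly over the range of integration. By the uniform integrability in Lemma 4.2, the integrand differs from $H_v(\hat r_s,\hat r_s)=\alpha(v)$ by an amount tending uniformly to zero. Hence $w(t)=\alpha(v)v_t$. ∎

**Remark:** Consistency cannot be omitted from Theorem 3.1, nor continuity from Theorem 4.1. Let $\Theta$ be uniform on $[0,1)$. Given $\Theta$, let the $\varepsilon_t$ be independent, with mass proportional to $e^{-x^2/2}$ at the points $x\in\Theta+\mathbb Z$. Ordinary kriging is then the sample mean.

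The lattice $\beta+\Theta+\mathbb Z$ is determined by the data, and its law does not depend on $\beta$. Given this lattice, the observations form an exponential family with natural parameter $\beta$. The score for $n$ observations is therefore $n(\hat Y-E_\beta[Y\mid X])$, and differentiating $E_\beta h=0$ gives (2.1). So kriging is best unbiased on any index set. Yet the increments are integer valued, and all the triangles are equilateral, so on an infinite set this process is neither Gaussian nor of type (a), (b) or (c). We have not classified the processes for which both assumptions fail, nor treated an unknown scale, for which there are fewer unbiased competitors.
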